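# Polynomial problems on which Inexact Restoration and SQP with exact subproblems attain their worst-case complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the guarantees of the merit function-based framework of Birgin, Bueno, Martini, Moreno, Senne, and Siqueira can be improved for polynomial problems. Their Inexact Restoration method, with or without sequential quadratic programming (SQP) acceleration, stops in $O(\varepsilon_{\rm feas}^{-1}+\varepsilon_{\rm opt}^{-2})$ iterations with no constraint qualification. For polynomial data, Łojasiewicz theory suggests smaller exponents and convergent iterates. We show that both expectations fail, even under a Lipschitz error bound.

The lower bounds concern runs from suitable open sets of initial points. They assume exact subproblem solutions, regularized Gauss–Newton restoration, and bounded matrices that are uniformly positive definite on the null space of the Jacobian. On one fixed problem with six variables and cubic constraints, every such run attains both terms of the bound, from initial points that depend on the tolerances. For full-step SQP, five variables and quadratic constraints suffice. On other polynomial problems, a single run attains the bound up to logarithmic factors and accumulates on a whole circle of minimizers. In contrast, if the subproblem multipliers are bounded, the iterates converge and both exponents are more than halved.

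**Key words:** Inexact Restoration, Sequential Quadratic Programming, complexity, lower bounds, redundant constraints, Łojasiewicz inequality.

## 1 Introduction

A worst-case complexity bound describes a method on the hardest problems it accepts. To interpret it, one would like to know what those problems look like. If they must be assembled by interpolation, or need more variables as the tolerance decreases, then the bound may say little about a fixed model written with polynomials.

The classical hard instances are of these kinds. The slow examples for steepest descent and Newton's method in [7], and the refinement in [10], are Hermite interpolants along unbounded sequences. The oracle lower bounds in [6], and their recent counterparts for convex constraints in [11], let the dimension grow with the accuracy. On a fixed analytic problem, the gradient inequality of Łojasiewicz [13] forces bounded descent sequences to have finite length [1, 2]. Bolte and Pauwels [4] extended this theory to several SQP methods under qualification conditions of Mangasarian–Fromovitz type.

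Inexact Restoration (IR) methods [14, 9] alternate a step that improves feasibility with a step along the linearized constraints. Their complexity was studied in [5]. Birgin et al. [3] placed them in a general merit function-based framework that also admits SQP steps. They proved that the infeasibilities and the squared step lengths are summable, and deduced the bound $O(\varepsilon_{\rm feas}^{-1}+\varepsilon_{\rm opt}^{-2})$. A distinctive feature of [3] is that only the multipliers in the merit function are kept bounded. Nothing is assumed about the multipliers of the subproblems. We show that this leaves room for the worst case to occur on small polynomial problems.

The mechanism is the following. A redundant equation does not change the feasible set, but at a slightly infeasible point its linearization is an independent condition on the step. That condition depends on ratios of constraint residuals, and the residuals were created by the previous step. This feedback can force the iterates to follow a helix of very small pitch, or the trajectories of a chosen polynomial vector field.

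The closest idea we know is due to Dinh, Kurdyka, and Orro [8]. They showed that the gradient flow of a polynomial, restricted to a non-integrable distribution, can accumulate on a closed curve. There the distribution is given, whereas here the method creates it from ordinary equations. That satisfying linearized constraints can defeat a whole class of methods was shown, for interior point methods, by Wächter and Biegler [15]. The loss of superlinear convergence under degeneracy is also well documented [12]. To our knowledge, no fixed polynomial problem was known on which IR or SQP attains its global complexity bound.

The rest of the paper is organized as follows. In Section 2, we recall the methods of [3] and define a model algorithm. In Section 3, we give the quadratic example. In Section 4, we prove the main results, which cover both phases of IR, its acceleration, and, for a suitable objective, exact Hessians. In Section 5, we show that better bounds hold when the multipliers are bounded. Section 6 discusses the scope of the results.

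**Notation.** Norms are Euclidean, and $J$ is the Jacobian of $h$. For $u\in\mathbb R^2$, $u^\perp=(-u_2,u_1)$ and $\hat u=u/\|u\|$ (any unit vector if $u=0$). The $i$-fold iterated logarithm is $\log_i$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

## 2 Model algorithm and stopping criterion

We consider the problem
$$\text{Minimize } f(x)\ \text{ subject to } h(x)=0,\ x\in\Omega, \tag{1}$$
where $f$ and $h$ are smooth and $\Omega=\{x\mid Cx\le b_\Omega\}$, with $C=[I\mid -I]^T$, is a compact box. Let $L(x,\lambda)=f(x)+h(x)^T\lambda$ and $\Phi(x,\lambda,\theta)=\theta L(x,\lambda)+(1-\theta)\|h(x)\|$. The framework of [3] generates $x^k\in\Omega$, $\lambda^k$ in a compact set $\Lambda$, and $\theta_k\in(0,1)$ such that
$$\bar\theta\le\theta_{k+1}\le\theta_k, \tag{2}$$
$$\Phi(x^{k+1},\lambda^{k+1},\theta_{k+1})\le\Phi(x^k,\lambda^k,\theta_{k+1})-\alpha_\Phi\|h(x^k)\|, \tag{3}$$
$$L(x^{k+1},\lambda^{k+1})\le L(x^k,\lambda^k)-\alpha_L\|x^{k+1}-x^k\|^2+\tilde\alpha\|h(x^k)\|, \tag{4}$$
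where $\bar\theta,\alpha_\Phi,\alpha_L,\tilde\alpha>0$. Its practical versions use the subproblems
$$\underset{d}{\text{Minimize}}\ \|h(x)+J(x)d\|^2+\sigma\|d\|^2\ \text{ subject to } x+d\in\Omega, \tag{5}$$
$$\underset{d}{\text{Minimize}}\ \nabla f(y)^Td+\tfrac12d^TGd\ \text{ subject to } J(y)d=-t\,h(y),\ y+d\in\Omega. \tag{6}$$
Writing $\nabla L$ instead of $\nabla f$ in (6), as in [3], changes the objective by a constant on the feasible set.

We call *IR* Algorithm 4.3 of [3], with the Gauss–Newton restoration chosen in [3, Section 5] and with exact subproblem solutions. From $x^k$, it takes steps (5), with $J^TJ+\sigma I\succeq I/M$, until it reaches $y^k$ with $\|h(y^k)\|\le r\|h(x^k)\|$, where $r\in(0,1)$. It declares failure if it first meets a point $y$ with
$$\|P_\Omega(y-J(y)^Th(y))-y\|\le r_{\rm feas}\|h(x^k)\|. \tag{7}$$
After a successful restoration, it solves (6) with $y=y^k$, $t=0$, and $G=H+\sigma I$, increasing $\sigma\ge0$ until its descent tests hold. The parameter $M$ must bound $\|H\|$ and $\|J^TJ\|$.

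*Accelerated IR* is Algorithm 4.5 of [3], with the same conventions. It first tries (6) with $y=x^k$, $t=1$, and $\sigma\le\sigma_{\max}$. It accepts the result if (3) and (4) hold with $\theta_{k+1}=\theta_k$, and performs an IR iteration otherwise.

A point $x\in\Omega$ *passes the stopping test* if there are $\nu$ and $\omega\ge0$ such that
$$\|h(x)\|\le\varepsilon_{\rm feas},\quad \|\nabla L(x,\nu)+C^T\omega\|\le\varepsilon_{\rm opt},\quad \|\min\{b_\Omega-Cx,\omega\}\|\le\varepsilon_{\rm opt}.$$
We use two facts about these methods.

- **(P1)** The number of steps in a restoration phase and all regularization parameters are bounded above by constants that depend only on the problem and the algorithmic parameters [3, Lemmas 4.1, 4.3, 4.7].
- **(P2)** Unless restoration fails, (2)–(4) hold, $\|y^k-x^k\|=O(\|h(x^k)\|)$, and $\sum_k(\|h(x^k)\|+\|x^{k+1}-x^k\|^2)<\infty$. Moreover, some $x^k$ or $y^k$ with $k=O(\varepsilon_{\rm feas}^{-1}+\varepsilon_{\rm opt}^{-2})$ passes the stopping test [3, Lemmas 2.1, 2.2, 4.4, 4.8, Theorem 4.4].

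The lower bounds will be proved for the following scheme. It has no acceptance test, and its choices may use complete knowledge of the problem.

**Algorithm 2.1.** Let $\kappa\ge1$ and $x^0\in\Omega$ be given. Set $k\leftarrow0$.

**Step 1.** Obtain $y^k$ from $x^k$ by at most $\kappa$ steps (5), possibly none, each with its own $\sigma\in[1/\kappa,\kappa]$.

**Step 2.** Choose $t_k\in[0,1]$, with $t_k\ge1/\kappa$ if Step 1 took no step. Choose a symmetric $G_k$ such that
$$\|G_k\|\le\kappa\quad\text{and}\quad d^TG_kd\ge\|d\|^2/\kappa\ \text{ for all } d\in\ker J(y^k). \tag{8}$$
Set $x^{k+1}=y^k+d^k$, where $d^k$ solves (6) with data $y^k,t_k,G_k$.

**Step 3.** Increase $k$ by one and return to Step 1.

*Full-step SQP* is the case $y^k=x^k$ and $t_k=1$. Throughout, we write
$$\pi(x)=\min_\nu\|\nabla L(x,\nu)\|,\qquad \varepsilon=\min\{\sqrt{\varepsilon_{\rm feas}},\varepsilon_{\rm opt}\}.$$
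Note that $\varepsilon^{-2}\asymp\varepsilon_{\rm feas}^{-1}+\varepsilon_{\rm opt}^{-2}$.

**Lemma 2.1.** *Suppose that $T\neq0$ spans $\ker J(y)$, that $J(y)\bar d=-th(y)$, and that $G$ satisfies (8) at $y$. Then $\pi(y)=|\nabla f(y)^TT|/\|T\|$. Problem (6) without the box has a unique solution $d$, and*
$$\|d+\alpha T\|\le(1+\kappa^2)\|\bar d\|,\qquad\text{where } \alpha=\frac{\nabla f(y)^TT}{T^TGT}.$$
*If $y+d\in\Omega$, then $d$ is the unique solution of (6).*

*Proof:* The number $\pi(y)$ is the norm of the projection of $\nabla f(y)$ onto $\ker J(y)$. The objective of (6) is strictly convex on the line $\bar d+\mathbb RT$. Its minimizer there is $d=\bar d-\alpha T-(T^TG\bar d/T^TGT)\,T$, and the estimate follows from (8). □

**Lemma 2.2.** *Suppose that $x\in\Omega$, $g>0$, and $A\ge1$ satisfy*
$$g^2/A\le\|h(x)\|\le Ag^2,\qquad g/A\le\pi(x)\le Ag,\qquad \operatorname{dist}(x,\partial\Omega)\ge g/A. \tag{9}$$
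*Then $x$ passes the stopping test if $g\le\varepsilon/A$, and fails it if $g>2A\varepsilon$.*

*Proof:* For the first claim, take $\omega=0$. Now let $g>2A\varepsilon$. If $\varepsilon=\sqrt{\varepsilon_{\rm feas}}$, then $\|h(x)\|>\varepsilon_{\rm feas}$. Otherwise, $\pi(x)$ and all components of $b_\Omega-Cx$ exceed $2\varepsilon_{\rm opt}$. Passing the test would then give $\|C^T\omega\|\le\|\omega\|\le\varepsilon_{\rm opt}$, and hence $\pi(x)\le2\varepsilon_{\rm opt}$, a contradiction. □

## 3 A quadratic problem for full-step SQP

Let $x=(u,s,z)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$ and $\Omega=[-2,2]^4\times[0,1]$. Consider
$$\text{Minimize } z\ \text{ subject to } \|u\|^2-1=0,\quad s-zu=0,\quad s^Tu-z=0,\quad x\in\Omega. \tag{10}$$
The constraints say that $s$ has length $z$ and direction $u$. With $w=\|u\|^2-1$ and $v=s-zu$, we have $h=(w,v,v^Tu+zw)$, so the last equation is redundant. The feasible point $(\hat u,z\hat u,z)$ is within $O(\|h(x)\|)$ of $x$. Thus a Lipschitz error bound holds on $\Omega$.

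Suppose that $w\ne0$ and put $p=-v/w$. By the product rule, $d=(a,b,\zeta)$ satisfies $Jd=-th$ if and only if
$$2u^Ta=-tw,\qquad b=\zeta u+za-tv,\qquad \zeta=p^Ta. \tag{11}$$
If $t=1$, then, since $h$ is quadratic,
$$h(x+d)=(\|a\|^2,-\zeta a,a^Tb),\qquad p(x+d)=(\hat a^Tp)\,\hat a\quad\text{if } a\ne0. \tag{12}$$
So $\|p\|$ limits the slope at which the method can descend, and no full SQP step can increase it.

**Theorem 3.1.** *For every $\kappa\ge1$ there is $c>0$ with the following property. For all sufficiently small $\varepsilon$, there is a non-empty open set of initial points from which every run of full-step SQP on (10) is well defined and fails the stopping test for all $k\le c\varepsilon^{-2}$.*

*Suppose also that $G_k=\kappa I$ for all $k$ and*
$$2\left(401\bar\lambda+\alpha_L+(1+400\alpha_\Phi)/\theta_0\right)\le\kappa\le M, \tag{13}$$
*where $\bar\lambda=\max_{\lambda\in\Lambda}\|\lambda\|$. Then accelerated IR, with $H=\kappa I$ and $\sigma=0$, accepts all these steps.*

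*Proof:* Let $g>0$ be small. Constants in $O(\cdot)$ depend only on $\kappa$. Consider a point at which
$$\frac{g^2}{49\kappa^2}\le w\le4\kappa^2g^2,\qquad |p^Tu|\le16\kappa^3g\|p\|, \tag{14}$$
$$g/2\le\|p\|\le g,\qquad 1/4\le z\le3/4. \tag{15}$$
By (11), $\ker J$ is spanned by
$$T=(u^\perp,\ zu^\perp+(p^Tu^\perp)u,\ p^Tu^\perp),$$
and $1\le\|T\|^2\le2$. Moreover,
$$|\nabla f^TT|=|p^Tu^\perp|=(1+O(g^2))\|p\|\in[g/3,3g/2].$$
We also have $w\le\|h\|\le2w$ and $\operatorname{dist}(x,\partial\Omega)\ge1/4$. Hence (9) holds with some $A=A(\kappa)$.

Taking $a=-wu/(2\|u\|^2)$ in (11) gives a solution $\bar d=O(g^2)$ with $\nabla f^T\bar d=O(g^3)$. By Lemma 2.1, the SQP step is $d=-\alpha T+O(g^2)$, with $g/(6\kappa)\le|\alpha|\le3\kappa g/2$. Therefore
$$\frac g{7\kappa}\le\|a\|\le2\kappa g,\qquad |\hat a^Tu|=\frac w{2\|a\|}\le14\kappa^3g,\qquad |\hat a^T(u+a)|\le16\kappa^3g.$$
By (12), the new point satisfies (14). Both $p$ and $a$ make an angle $O(g)$ with the line $\mathbb Ru^\perp$. So $\|p\|$ is multiplied by a factor in $[1-O(g^2),1]$, while $z$ changes by at most $2\kappa g^2$.

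Start in the non-empty open set defined by
$$g^2/\kappa^2<w<2g^2/\kappa^2,\quad |p^Tu|<g\|p\|,\quad 3g/4<\|p\|<g,\quad |z-1/2|<1/8.$$
By induction, (14) and (15) hold for $k\le c'g^{-2}$, with $c'=c'(\kappa)>0$. The first claim follows from Lemma 2.2 with $g=3A\varepsilon$.

If $G_k=\kappa I$, then $|\alpha|\le3g/(2\kappa)$, so $\|a\|\le2g/\kappa$ and $w\le4g^2/\kappa^2$ at all these iterates. Hence $\|h(x)\|\le400\|d\|^2$. By (12), $\|h(x+d)\|\le\|d\|^2$. The optimality condition $(\nabla f+\kappa d)^T(d-\bar d)=0$ gives
$$\zeta=-\kappa\|d\|^2+O(g^3)\le-\kappa\|d\|^2/2.$$
Thus, for all $\lambda,\lambda^+\in\Lambda$,
$$L(x+d,\lambda^+)-L(x,\lambda)\le(401\bar\lambda-\kappa/2)\|d\|^2.$$
By (13), these estimates imply (3) and (4) with $\theta_{k+1}=\theta_0$. □

## 4 Polynomial problems for Inexact Restoration

In (10), the slope is stored in the residuals, where a restoration phase can alter it. We now build problems in which every optimization step regenerates the slope and restoration nearly preserves it.

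Let $x=(u,s,z)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^N$ and $\Omega=[-2,2]^{N+3}\times[0,2]$. In this section,
$$w=\tfrac12(\|u\|^2-1),\qquad e=s+u^\perp,\qquad v=e-wu^\perp.$$
Given $\mu\ge0$ and a polynomial vector field $V$ on $\mathbb R^N$, consider
$$\text{Minimize } z_N+\mu w\ \text{ subject to } w=0,\quad v=0,\quad wz+(s^Tu)V(z)=0,\quad x\in\Omega. \tag{16}$$
Since $s^Tu=e^Tu=v^Tu$, the third block is redundant. The feasible set is $\{x\in\Omega\mid\|u\|=1,\ s=-u^\perp\}$ and the optimal value is zero. The feasible point $(\hat u,-\hat u^\perp,z)$ is within $O(\|h(x)\|)$ of $x$, so a Lipschitz error bound holds again. The term $\mu w$ serves only to treat exact Hessians. Otherwise one may take $\mu=0$.

We use two choices of $V$:
$$\textbf{(A)}\ \ N=2,\ \ V(z)=(0,z_1);\qquad\quad \textbf{(B)}\ \ N\ge2,\ \ V_i(z)=z_1\cdots z_{i-1}z_i^2.$$
The constraints have degree $3$ in case (A) and degree $N+3$ in case (B). In both cases $V(0)=0$ and, on $(0,1]^N$,
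$$V_i\ge0,\qquad 0<V_N\le\min_{j<N}z_j,\qquad \|V'\|\le2N,\qquad \sum_j|\partial_jV_i|\,V_j\le2NV_i. \tag{17}$$
For (B), the last inequality follows from $|\partial_jV_i|\le2V_i/z_j$ and $V_j\le z_j$.

Put $g=V_N(z)$, $K=60\kappa^3$, and $\eta=1/(40N)$. Let $\mathcal R$ be the non-empty open set defined by
$$0<z_j<\delta\ \ (j=1,\dots,N),\qquad g<\delta z_N, \tag{18}$$
$$g^2/K<w<Kg^2,\qquad \|e\|<\eta w. \tag{19}$$
Until Theorem 4.2, implicit constants depend only on $\kappa$ and $N$, and $\delta>0$ is fixed small enough in terms of them. In particular, $\mathcal R\subset\Omega$, and on $\mathcal R$ we have $g<\delta^2$ and $\operatorname{dist}(x,\partial\Omega)=z_N>g/\delta$.

In Lemmas 4.1–4.3, $x\in\mathcal R$ is the current iterate and **$g$ always denotes its value at $x$**.

### 4.1 Restoration phase

**Lemma 4.1.** *Let $y$ be obtained from $x\in\mathcal R$ by $j\le\kappa$ steps (5) with parameters in $[1/\kappa,\kappa]$. Then $y=x+O(g^2)$, $z(y)=z(x)+O(g^4)$, and*
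$$(3\kappa)^{-j}\le\frac{w(y)}{w(x)}\le\Big(1-\frac1{3\kappa}\Big)^j,\qquad \frac{\|e(y)\|}{w(y)}\le\eta+O(\delta)\le2\eta, \tag{20}$$
$$\|P_\Omega(y-J(y)^Th(y))-y\|\ge\|h(y)\|/2. \tag{21}$$

*Proof:* We analyze one step from a point $x'=(u,s,z)$ with $0<w\le Kg^2$, $\|e\|\le2\eta w$, and $\|z-z(x)\|\le g^2$. At $x'$, we have $h=O(w)$, the third block of $h$ is $O(\delta w)$, and $\partial_zh=O(w)$.

Without the box, the solution of (5) is $d=-J^T(JJ^T+\sigma I)^{-1}h$. Hence $d=O(w)$ and its $z$-block is $O(w^2)$. So $x'+d\in\Omega$, and $d$ solves (5).

We have $J=\hat J+O(\delta)$, where $\hat J$ is the Jacobian at $(\hat u,-\hat u^\perp,0)$. Differentiation gives
$$\hat J(a,b,\zeta)=\big(\hat u^Ta,\ b-(a^T\hat u^\perp)\hat u,\ 0\big),\qquad \hat J\hat J^T=\operatorname{diag}(1,\ I+\hat u\hat u^T,\ 0).$$
Therefore $\|J^Th\|\ge\|(w,v)\|-O(\delta w)\ge\|h\|/2$. Since $J^Th=O(g^2)$, the point $x'-J^Th$ lies in $\Omega$. This proves (21) at $x'$.

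By Taylor's formula,
$$h(x'+d)=\sigma(JJ^T+\sigma I)^{-1}h+O(w^2)=\sigma(\hat J\hat J^T+\sigma I)^{-1}h+O(\delta w).$$
Put $\phi=\sigma/(1+\sigma)\in[\frac1{2\kappa},1-\frac1{2\kappa}]$ and $E=I-\hat u\hat u^T/(2+\sigma)$. The first two blocks read
$$w^+=\phi w+O(\delta w),\qquad v^+=\phi Ev+O(\delta w).$$
Since $Eu^\perp=u^\perp$, we obtain
$$e^+=v^++w^+(u^+)^\perp=\phi Ee+O(\delta w).$$
As $\|E\|\le1$, the ratio $\|e\|/w$ increases by at most $O(\delta)$. Also, $w^+/w\in[\frac1{3\kappa},1-\frac1{3\kappa}]$. For small $\delta$, the conditions imposed on $x'$ therefore persist for $\kappa$ steps, and the claims follow by induction. □

### 4.2 Optimization phase

The next lemma shows that the linearized constraints allow $z$ to move essentially only along $V$.

**Lemma 4.2.** *Let $y=(u,s,z)$ be as in Lemma 4.1, with $j=0$ allowed, and let $w,e,V$ be evaluated at $y$. Then $\ker J(y)$ is spanned by a vector $T$ with first block $u^\perp$ and $\|T\|^2=2+O(\delta)$. Moreover, $g/3\le\pi(y)\le2g$.*

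*If $t\in[0,1]$ and $G$ satisfies (8), then (6) has a unique solution $d=(a,b,\zeta)$, and*
$$d=-\alpha T+O(g^2),\qquad \alpha\in[g/(4\kappa),\kappa g], \tag{22}$$
$$\zeta_i=-\gamma_i\,g\,V_i,\qquad \gamma_i\in[1/(8\kappa),2\kappa], \tag{23}$$
$$w(y+d)=(1-t)w+\tfrac12\|a\|^2,\qquad e(y+d)=(1-t)e+wa^\perp. \tag{24}$$

*Proof:* The first two blocks of $Jd=-th$ are equivalent to
$$u^Ta=-tw,\qquad b+a^\perp=-te+wa^\perp. \tag{25}$$
These equations imply (24). When they hold, the derivative of $h_3=wz+(v^Tu)V$ along $d$ equals
$$-th_3+w\zeta+(v^Ta)V+(e^Tu)V'\zeta.$$
So the third block becomes
$$(I+\rho V')\zeta=\tau V,\qquad\text{where } \rho=e^Tu/w,\quad \tau=(u^\perp-e/w)^Ta. \tag{26}$$

By (17), (18), and Lemma 4.1, $z\in(0,1]^N$. By (20), $|\rho|\le4\eta=1/(10N)$. Thus (17) gives $\|\rho V'\|\le1/5$ and $|[(\rho V')^\ell V]_i|\le5^{-\ell}V_i$ for all $\ell\ge0$. Summing the Neumann series shows that (26) is equivalent to
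$$\zeta_i=\tau\,\vartheta_iV_i\qquad(i=1,\dots,N), \tag{27}$$
with numbers $\vartheta_i\in[3/4,5/4]$ that do not depend on $d$.

By (25) and (27), a solution of $Jd=-th$ is determined by its block $a$, which is subject only to $u^Ta=-tw$. The kernel is therefore spanned by
$$T=\big(u^\perp,\ (1-w)u,\ (\tau_0\vartheta_iV_i)_i\big),\qquad \tau_0=\|u\|^2-e^Tu^\perp/w\in[0.9,1.1].$$
Since $V=O(\delta)$, we have $\|T\|^2=2+O(\delta)$. Since $V_N=g+O(g^4)$, we have
$$\nabla f(y)^TT=\tau_0\vartheta_NV_N\in[0.6g,1.4g].$$
The choice $a=-twu/\|u\|^2$ gives a solution $\bar d=O(w)=O(g^2)$. Lemma 2.1 now yields the bounds on $\pi(y)$ and (22). The box is inactive, because $d=O(g)$ and $\operatorname{dist}(y,\partial\Omega)\ge g/(2\delta)$. Finally, (22) gives $\tau=-\alpha\tau_0+O(g^2)$, and (23) follows from (27). □

### 4.3 The overall iteration

**Lemma 4.3.** *An iteration of Algorithm 2.1 from $x=(u,s,z)\in\mathcal R$ is well defined. Both $x$ and the intermediate point $y$ satisfy (9) with some $A=A(\kappa,N)$. The new iterate $x^+$ satisfies $\|x^+-x\|\asymp g$ and*
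$$u^+=u-\alpha u^\perp+O(g^2),\qquad z_i^+=z_i-\gamma_i\,g\,V_i(z)+O(g^4), \tag{28}$$
*with $\alpha,\gamma_i$ as in Lemma 4.2. Moreover, (19) holds at $x^+$ with $g^+=V_N(z^+)$.*

*Proof:* All claims but the last follow from Lemmas 4.1 and 4.2, since $\|h\|\asymp w$ at $x$ and at $y$. By (28), $z^+-z=O(\delta g)$, so $g^+=(1+O(\delta))g$.

Either a restoration step was taken or $t\ge1/\kappa$. In both cases,
$$(1-t)w(y)\le\Big(1-\frac1{3\kappa}\Big)Kg^2=(K-20\kappa^2)g^2.$$
By (22), $g/(5\kappa)\le\|a\|\le2\kappa g$. Hence (24) gives
$$g^2/(50\kappa^2)\le w^+\le(K-18\kappa^2)g^2.$$
For small $\delta$, this implies $(g^+)^2/K<w^+<K(g^+)^2$. Finally, by (20) and (24),
$$\|e^+\|\le\eta(1-t)w(y)+O(\delta g^2)=\eta w^+-\tfrac\eta2\|a\|^2+O(\delta g^2)<\eta w^+.\qquad\square$$

We now show that, on $\mathcal R$, the methods of [3] are particular cases of Algorithm 2.1.

**Assumption A1.** *We have $r_{\rm feas}\le r/2$, and one of the following holds.*

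*(i) The matrices $H$ are uniformly positive definite on the null space of the Jacobian in (6).*

*(ii) They are exact Hessians $\nabla^2L(y,\lambda)$ with $\lambda\in\Lambda$, and $\mu\ge3(1+C_\Lambda)$, where*
$$C_\Lambda=\max_{x\in\Omega,\ \lambda\in\Lambda}\Big\|\sum_i\lambda_i\nabla^2h_i(x)\Big\|.$$

The inequality $r_{\rm feas}\le r/2$ quantifies the requirement $r_{\rm feas}\ll r$ of [3]. Exact Hessians are the choice made in its experiments.

**Lemma 4.4.** *Suppose that Assumption A1 holds. There is $\kappa$, independent of $x^0$ and of the tolerances, such that every iteration of IR or accelerated IR on (16) that starts in $\mathcal R$ is an iteration of Algorithm 2.1. In particular, restoration does not fail in it.*

*Proof:* Use (P1) to choose $\kappa\ge\max\{1,M\}$ that bounds the number of restoration steps, all values of $\sigma$, and all norms $\|H+\sigma I\|$. In case (i), enlarge $\kappa$ so that (8) holds.

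Since $J$ has more columns than rows, $J^TJ+\sigma I\succeq I/M$ implies $\sigma\ge1/M\ge1/\kappa$. So Lemma 4.1 applies to every point $y$ reached during restoration. While $\|h(y)\|>r\|h(x^k)\|$, inequality (21) excludes (7). Restoration therefore succeeds, and it takes at least one step because $h(x^k)\neq0$.

In case (ii), the vector $T$ of Lemma 4.2 satisfies
$$T^THT\ge\mu\|u\|^2-C_\Lambda\|T\|^2\ge\|T\|^2,$$
so (8) holds as well. A two-phase iteration is thus an iteration of Algorithm 2.1 with $t_k=0$. An accepted acceleration step is one with $y^k=x^k$ and $t_k=1$. □

### 4.4 Lower bounds and non-convergence

**Theorem 4.1.** *Consider (16) with the field (A). Apply Algorithm 2.1, or apply IR or accelerated IR under Assumption A1. There is $c>0$ such that, for all sufficiently small $\varepsilon$, the following holds on a non-empty open set of initial points, which depends on $\varepsilon$. In every run, the points $x^k$ and $y^k$ are well defined and fail the stopping test for all*
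$$k\le c\,(\varepsilon_{\rm feas}^{-1}+\varepsilon_{\rm opt}^{-2}).$$

*Proof:* Here $g=z_1$. Let $\bar g=4A\varepsilon$, with $A$ from Lemma 4.3, and assume that $3\bar g<\delta^2/4$. Take $x^0\in\mathcal R$ with $\bar g<z_1<2\bar g$ and $\delta/2<z_2<3\delta/4$. As long as
$$\bar g/2<z_1<3\bar g\quad\text{and}\quad\delta/4<z_2<\delta, \tag{29}$$
condition (18) holds. By Lemmas 4.3 and 4.4, the iterates then remain in $\mathcal R$.

By (28), each iteration changes $z_1$ by $O(\bar g^4)$ and $z_2$ by $O(\bar g^2)$. So (29) holds for $k\le c'\delta\bar g^{-2}$, with $c'=c'(\kappa)>0$. At these iterations $g>2A\varepsilon$, and Lemma 2.2 applies. □

Together with (P2), this shows that the worst-case iteration count of IR and accelerated IR over initial points, on this single problem, is $\Theta(\varepsilon_{\rm feas}^{-1}+\varepsilon_{\rm opt}^{-2})$. This holds for every ratio between the tolerances.

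The initial point has to depend on $\varepsilon$. Along one run, the summability in (P2) improves $O(\varepsilon^{-2})$ to $o(\varepsilon^{-2})$, by the argument of [10]. The next theorem shows how little more can be gained. Let
$$\psi(t)=(\log_{N-1}t)^2\prod_{i=1}^{N-2}\log_it.$$

**Theorem 4.2.** *Consider (16) with the field (B). Apply Algorithm 2.1, or apply IR or accelerated IR under Assumption A1, without a stopping test. Every run with $x^0\in\mathcal R$ is infinite and has the following properties, with constants that may depend on the run.*

*(a) As $k\to\infty$,*
$$\|h(x^k)\|\asymp\pi(x^k)^2\asymp\|x^{k+1}-x^k\|^2\asymp\frac1{k\,\psi(k)},\qquad f(x^k)\asymp\frac1{\log_{N-1}k}.$$

*(b) As $\varepsilon\to0$, the first $k$ for which $x^k$ or $y^k$ passes the stopping test is of exact order $\varepsilon^{-2}/\psi(1/\varepsilon)$.*

*(c) The set of limit points of $\{x^k\}$ is the circle $\{(u,-u^\perp,0)\mid\|u\|=1\}$, which consists of global minimizers.*

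*Proof:* Put $P_0=1$ and $P_i=z_1\cdots z_i$, so that $V_i=z_iP_i$ and $g=z_NP_N$. On $\mathcal R$ we have $z_i\ge g$ and $P_i\ge g$, so $V_i\ge g^2$. The error term in (28) can therefore be absorbed:
$$z_i^+=z_i(1-\gamma_i'\,gP_i),\qquad \gamma_i'\in[1/(9\kappa),3\kappa]. \tag{30}$$
Thus $0<z_i^+<z_i$, and (18) holds at $x^+$. By Lemmas 4.3 and 4.4, the run stays in $\mathcal R$ forever. Write $g_k=V_N(z^k)$.

From (30),
$$\frac1{z_i^{k+1}}-\frac1{z_i^k}\asymp g_kP_{i-1}^k,\qquad \log\frac{z_i^k}{z_i^{k+1}}\asymp g_kP_i^k.$$
Comparing these relations and summing gives
$$\frac1{z_{i+1}^k}-\frac1{z_{i+1}^0}\asymp\log\frac{z_i^0}{z_i^k}\qquad(1\le i<N). \tag{31}$$

Let $S_k=1/z_1^k$, so that $S_{k+1}-S_k\asymp g_k$. If $S_k$ were bounded, then (31) would keep every $z_i^k$, and hence $g_k$, away from zero. This would make $S_k$ unbounded. Therefore $S_k\to\infty$ and $\sum_kg_k=\infty$.

Induction on $i$ in (31) now gives $1/z_{i+1}^k\asymp\log_iS_k$ for large $k$. Consequently,
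$$g_k\asymp\frac1{S_k\psi(S_k)},\qquad S_{k+1}^2-S_k^2\asymp\frac1{\psi(S_k)}. \tag{32}$$
For large $S$ we have $1\le\psi(S)\le S$. So the increments of $S_k^2$ are eventually bounded above, and those of $S_k^3$ are eventually bounded away from zero. It follows that $\log S_k\asymp\log k$ and $\psi(S_k)\asymp\psi(k)$.

The function $\psi$ is eventually increasing, and $\psi(j)\asymp\psi(k)$ for $\sqrt k\le j\le k$. Summing the second relation in (32) thus gives $S_k^2\asymp k/\psi(k)$. Hence
$$g_k^2\asymp\frac1{k\psi(k)},\qquad z_N^k\asymp\frac1{\log_{N-1}k}.$$
Part (a) follows from Lemma 4.3 and $f=z_N+O(g^2)$. By Lemma 2.2, the index in (b) satisfies $k\psi(k)\asymp\varepsilon^{-2}$, which proves (b).

Finally, $z^k\to0$, $\|u^k\|\to1$, and $s^k+(u^k)^\perp\to0$. So all limit points lie on the stated circle. By (28), the polar angle of $u^k$ decreases at each iteration by an amount of exact order $g_k$. These amounts tend to zero and have infinite sum. Hence every point of the circle is a limit point. □

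For $N=2$, the problem has six variables and degree five, and a single run needs $\Theta(\varepsilon^{-2}/\log^2(1/\varepsilon))$ iterations. For general $N$, the square in $\psi$ cannot be removed for IR or accelerated IR on any problem, since the infeasibilities would cease to be summable. Thus the summability results in (P2) are sharp, for polynomial data, at every level of the iterated-logarithm scale.

## 5 The case of bounded multipliers

We now identify the property that the examples lack. The argument adapts the standard Łojasiewicz technique [1, 2, 4] to conditions (2)–(4).

**Assumption A2.** *The functions $f$ and $h$ are real analytic near $\Omega$. Conditions (2)–(4) hold for all $k$. There are $\kappa$ and vectors $\nu^k$ with $\|\nu^k\|\le\kappa$ such that*
$$\operatorname{dist}\big(-\nabla L(x^{k+1},\nu^k),N_\Omega(x^{k+1})\big)\le\kappa\big(\|x^{k+1}-x^k\|+\|h(x^k)\|\big), \tag{33}$$
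*where $N_\Omega$ denotes the normal cone.*

For IR and accelerated IR, (33) follows from (P1), (P2), and the optimality conditions of (6), provided that restoration does not fail and the multipliers of (6) are bounded.

**Theorem 5.1.** *Suppose that Assumption A2 holds. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, so $\{x^k\}$ converges. Moreover, there is $\gamma\in(0,1)$ such that, as $\varepsilon\to0$, only*
$$O(\varepsilon_{\rm feas}^{-\gamma/2}+\varepsilon_{\rm opt}^{-\gamma})$$
*iterates fail the stopping test. The exponent and the constant depend only on the problem, $\Lambda$, $\kappa$, and the constants in (2)–(4).*

*Proof:* Write $L_k=L(x^k,\lambda^k)$, $h_k=\|h(x^k)\|$, $\rho_k=1/\theta_k-1$, and
$$R_k=\big(h_k+h_{k+1}+\|x^{k+1}-x^k\|^2\big)^{1/2}.$$
The sequence $R_k$ is bounded. Call $k$ *exceptional* if $\rho_{k+1}-\rho_k>\alpha_\Phi/2$. By (2), there are at most $2/(\alpha_\Phi\bar\theta)$ such indices. For every other $k$, dividing (3) by $\theta_{k+1}$ gives
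$$L_{k+1}+\rho_{k+1}h_{k+1}\le L_k+\rho_kh_k-\alpha_\Phi h_k/2.$$
Add $\beta=\alpha_\Phi/(4\tilde\alpha)$ times (4), and set $\Psi_k=L_k+(\rho_k-\alpha_\Phi/8)h_k/(1+\beta)$. For some $c>0$, we obtain
$$\Psi_k-\Psi_{k+1}\ge\frac{\alpha_\Phi(h_k+h_{k+1})/8+\beta\alpha_L\|x^{k+1}-x^k\|^2}{1+\beta}\ge cR_k^2. \tag{34}$$

The inequality of [13] states that a function $\varphi$ analytic near $\xi_0$ satisfies $|\varphi(\xi)-\varphi(\xi_0)|=O(\|\nabla\varphi(\xi)\|^q)$ near $\xi_0$, for some $q\in(1,2)$. For each face $F$ of $\Omega$, apply it to the restriction of $L$ to $\operatorname{aff}F\times\mathbb R^m$, where $m$ is the number of equations. Cover the compact set $F\times\{\|\nu\|\le\kappa\}$ by finitely many of the resulting neighborhoods. This gives a finite set $Z\subset\mathbb R$ and one $q\in(1,2)$ such that, on each of these compact sets, $\operatorname{dist}(L,Z)$ is at most a constant times the $q$-th power of the norm of the restricted gradient.

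Choose the face that contains $x^{k+1}$ in its relative interior. By (33), the restricted gradient at $(x^{k+1},\nu^k)$, including its $\nu$-block $h(x^{k+1})$, is $O(R_k)$. Since $\Psi_{k+1}-L(x^{k+1},\nu^k)=O(R_k^2)$, we get
$$\operatorname{dist}(\Psi_{k+1},Z)=O(R_k^q). \tag{35}$$

In a block of consecutive non-exceptional indices, consider those with $R_k\in(\varrho,2\varrho]$. By (34), the corresponding values $\Psi_{k+1}$ are $c\varrho^2$-separated. By (35), they lie within $O(\varrho^q)$ of $Z$. The number of blocks is bounded, so there are $O(\varrho^{q-2})$ indices with $R_k\in(\varrho,2\varrho]$ in total.

Put $\gamma=2-q$ and sum over dyadic values of $\varrho$. This gives $\sum_kR_k<\infty$, and shows that $R_k>\varrho$ for only $O(\varrho^{-\gamma})$ indices. By (33), $x^{k+1}$ passes the stopping test whenever $R_k$ is at most a small fixed multiple of $\varepsilon$. □

In particular, the subproblem multipliers are unbounded along every run of IR or accelerated IR in Theorem 4.2. This happens although every Jacobian in (6) has full row rank and the penalty parameter $\theta_k$ stays away from zero.

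## 6 Final remarks

Under the hypotheses of [3], neither exponent in $O(\varepsilon_{\rm feas}^{-1}+\varepsilon_{\rm opt}^{-2})$ can be lowered, and convergence of the whole sequence cannot be added. This remains true for a fixed polynomial problem in six variables with a Lipschitz error bound. No choice of uniformly convex models, safeguarded multipliers, or acceleration attempts avoids it within the class studied here.

These are lower bounds for a class of methods, and not oracle lower bounds. The examples become easy once the redundant equations are removed. The bad sets of initial points are open but thin, and all statements concern exact arithmetic.

The proofs also rely on enforcing the linearized constraints exactly. In [3], a tangent step may satisfy only $\|J(y)d\|\le\kappa_T\|d\|^2$. At our iterates, decreasing $z_N$ alone by $\xi$ gives $\|Jd\|=O(w\xi)$, which meets this tolerance once $\xi$ is a large multiple of $w$. So the tolerance admits a descent direction that the exact subproblem forbids. It would be interesting to know whether, under an error bound alone, this freedom can always be used to recover the conclusions of Theorem 5.1.
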